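# A Cubic Dvoretzky–Kiefer–Wolfowitz Inequality for Conformal Residuals without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the residual distribution used by `EnbPI` remains when no bound on mixing is available. The time-series is driven by an arbitrary stationary reversible Markov chain, and an arbitrary fixed predictor uses $d\ge1$ lags. We prove that the empirical distribution function of $T$ residuals is uniformly within $\delta$ of their average conditional distribution function, except with probability $2\exp(-cT\delta^3/d)$, where $c$ is an absolute constant. The cube is optimal, already for one lag and a finite state space. Without lags the usual square returns, and without reversibility there is no uniform convergence. Consequently, the rate $(\log T/T)^{1/3}$ from the original analysis of `EnbPI` is exactly the worst-case rate in this setting, logarithm included. We also show that the undercoverage of the intervals, averaged over nominal levels, has worst-case order $T^{-1/3}$.

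## 1. Introduction

Forecasts of energy supply, demand and other persistent series are often reported with intervals calibrated on recent errors. The `EnbPI` method of Xu and Xie (2021) takes a quantile of the last $T$ residuals as its half-width. Its analysis begins with a uniform law of large numbers. Their Lemma 1 bounds the error of the empirical distribution function by a multiple of $(\log T/T)^{1/3}$, outside an event whose probability has the same order. The multiple grows with the sum $M$ of the mixing coefficients.

However, $M$ is rarely known, and a single regime that outlasts the window makes the bound vacuous. Such a window cannot reveal the marginal distribution. It might still reveal the conditional distributions that were in force while it was recorded. We ask whether it does, and at what rate. The answer depends on a modelling choice that Xu and Xie leave free: whether the features include lagged observations.

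**Contribution.** We answer the question for series driven by reversible Markov chains.

- We prove a Dvoretzky–Kiefer–Wolfowitz (DKW) inequality with exponent $T\delta^3/d$. It needs no ergodicity, moments, densities or accuracy of the predictor.
- We bound the level-averaged undercoverage by $9(d/T)^{1/3}$, for every batch size.
- We construct finite chains that attain both rates with one lag. The second bound is zero when there are no lags.

**Literature Review.** For independent data the DKW exponent is $2T\delta^2$ (Massart, 1990). Markov versions rely on contraction or regeneration (Kontorovich and Weiss, 2014; Jerison, 2026). Conformal guarantees have been sharpened under $\beta$-mixing (Oliveira et al., 2024; Barber and Pananjady, 2026), mixing-time bounds (Zheng and Proutiere, 2024) and functional dependence (Zhai et al., 2026). These bounds deteriorate as dependence persists longer.

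Comparing the empirical distribution with the average conditional one is the marginal calibration check of Gneiting et al. (2007). Rakhlin et al. (2015) characterize the corresponding uniform martingale law. Over arbitrary processes it fails for distribution functions, because a process can run a binary search. A known way to exclude binary search is to bound all conditional densities against one fixed measure (Haghtalab et al., 2021). We make no such assumption.

The work closest to ours in its hypotheses is Chikina et al. (2017). For a function of a *single* state of any reversible chain, they bound the probability of an $\alpha$-outlier by $\sqrt{2\alpha}$. They do not study uniform convergence or lags. Table 1 compares the guarantees.

*Table 1. Probability that the empirical distribution function is more than $\delta$ from its target.*

| Dependence | Target | Bound |
|---|---|---|
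| Independent (Massart, 1990) | marginal | $2e^{-2T\delta^2}$ |
| Strongly mixing (Xu and Xie, 2021) | marginal | $M/(T\delta^2)$, up to logarithms |
| Arbitrary (Rakhlin et al., 2015) | conditional | no decay |
| Reversible, no lags (Proposition 1) | conditional | $CTe^{-cT\delta^2}$ |
| Reversible, fixed $d\ge1$ (Theorems 1 and 3) | conditional | $e^{-\Theta(T\delta^3)}$ in the worst case |

Our proofs use forward and backward martingales (Lyons and Zheng, 1988), a dyadic decomposition like that of Peligrad and Utev (2005), and the variational argument of Donsker and Varadhan (1975). Lemma 1 and the worst-case example were suggested by the zero-drift coordinates of Deroin et al. (2013) for symmetric random homeomorphisms of the line.

## 2. Problem Setup

We observe pairs $(X_t,Y_t)$, where $X_t$ may contain exogenous variables and lagged observations. A fixed predictor $\hat f$ gives residuals $\hat\epsilon_t=|Y_t-\hat f(X_t)|$. Define
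$$\hat F(x)=\frac1T\sum_{t=1}^T\mathbf 1\{\hat\epsilon_t\le x\},\qquad \hat q_\alpha=\inf\{x:\hat F(x)\ge1-\alpha\}.$$
The interval $s\ge1$ steps ahead is $C^\alpha_{T,T+s}=[\hat f(X_{T+s})\pm\hat q_\alpha]$.

Let $W_t$ be the state of the underlying system, which need not be observed. We study
$$\bar F(x)=\frac1T\sum_{t=1}^T\mathbb P(\hat\epsilon_t\le x\mid W_{t-1},W_{t-2},\dots),\qquad D_T=\sup_x|\hat F(x)-\bar F(x)|.$$
To interpret $\bar F$, pick a time in the window uniformly and redraw that observation given the preceding states. The interval of half-width $\hat q_\alpha$ covers the new draw with probability $\bar F(\hat q_\alpha)\ge1-\alpha-D_T$, simultaneously for all $\alpha$.

For future observations we study the *level-averaged undercoverage*
$$U_{T,s}=\int_0^1\big[\mathbb P(Y_{T+s}\notin C^\alpha_{T,T+s})-\alpha\big]d\alpha=\frac1T\sum_{t=1}^T\mathbb P(\hat\epsilon_t<\hat\epsilon_{T+s})-\frac12. \tag{1}$$
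The equality holds because the interval misses exactly when $\hat F(\hat\epsilon_{T+s}-)\ge1-\alpha$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 3. Theoretical Analysis

We first isolate the case of one lag. A *marked chain* is a stationary sequence $(W_t,G_t)$, with real marks $G_t$, having two properties:

- The law of $(W_t,G_t)$ given all earlier pairs depends only on $W_{t-1}$.
- The chain $(W_t)$ is reversible.

Write $P$ for the kernel of $(W_t)$ and $\pi$ for its stationary law. Put
$$F^{\rm out}(w,x)=\mathbb P(G_1\le x\mid W_0=w),\qquad F^{\rm in}(w,x)=\mathbb P(G_1\le x\mid W_1=w).$$
The difference $\Delta=F^{\rm in}-F^{\rm out}$ records how the marks depend on the direction of time.

Let $Q_\ell=\ell^{-1}\sum_{i=0}^{\ell-1}P^i$, acting on the state variable. For a function $\varphi(w,x)$, define its variation over $R$ intervals by
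$$V_R\varphi(w)=\sup_{x_0\le\dots\le x_R}\sum_{r=1}^R|\varphi(w,x_r)-\varphi(w,x_{r-1})|.$$
For an interval of times $B$, with $B'$ ranging over its subintervals, define
$$Z(B)=\max_{B'\subseteq B}\sup_x\Big|\sum_{t\in B'}\big(\mathbf 1\{G_t\le x\}-F^{\rm out}(W_{t-1},x)\big)\Big|.$$

### 3.1. Main Result

All proofs are in Section 6.

**Assumption 1** (Reversible driver)**.** *The sequence $(W_t)_{t\in\mathbb Z}$ is a stationary reversible Markov chain on a standard Borel space, and $\hat\epsilon_t=g(W_{t-d},\dots,W_t)$ for a measurable function $g$.*

**Lemma 1.** *For every marked chain and all integers $R,\ell\ge1$,*
$$\|V_R(Q_\ell\Delta)\|_{L^2(\pi)}\le8(R/\ell)^{1/3}.$$

**Lemma 2.** *For every marked chain and all $n\ge 1$, $\;\|Z(\{1,\dots,n\})\|_{5/3}\le Cn^{2/3}$.*

Lemma 2 holds for all reversible chains, so it also holds after a reversible change of measure. This lets us upgrade it to an exponential bound.

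**Theorem 1** (Cubic DKW inequality)**.** *Under Assumption 1 with $d\ge1$, for all $T\ge1$ and $\delta>0$,*
$$\mathbb P(D_T>\delta)\le2\exp(-cT\delta^3/d).$$

**Theorem 2** (Level-averaged coverage)**.** *Under Assumption 1, for all $d\ge0$ and $T,s\ge1$,*
$$U_{T,s}\le9(d/T)^{1/3}.$$
*If the residuals almost surely have no ties, the same bound holds for $|U_{T,s}|$.*

**Theorem 3** (Sharpness)**.** *Each of the following holds for some finite, irreducible, aperiodic chain satisfying Assumption 1 with $d=1$.*

*(a) Given $T$ and $T^{-1/3}\le\delta\le c$, we have $\mathbb P(D_T>\delta)\ge\exp(-CT\delta^3)$.*

*(b) Given $T\ge27$, we have $U_{T,1}\ge T^{-1/3}/200$.*

Three comments follow.

(1) For fixed $d\ge1$, the worst-case values of $\mathbb ED_T$ and $U_{T,1}$ both have exact order $T^{-1/3}$.

(2) Lemma 1 of Xu and Xie has the form "error at most $\delta$, except with probability $\delta$". For fixed $d\ge1$, the smallest $\delta$ for which $D_T$ satisfies this uniformly under Assumption 1 has exact order
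$$(\log T/T)^{1/3}.$$
To see this, insert a large multiple of that quantity in Theorem 1 and a small multiple in Theorem 3(a). Their cube root comes from balancing Markov's inequality, whereas here it cannot be avoided.

(3) The average over levels in Theorem 2 is necessary. Take $\hat f=0$ and a Gaussian AR(1) series. Let its coefficient tend to one, and then let $T\to\infty$. By the arcsine law, one-step miscoverage tends to $(2/\pi)\arcsin\sqrt\alpha$.

**Remark 1** (Trained predictors)**.** *A predictor trained on independent data is covered by conditioning on it. For leave-one-out ensembles trained on the same series, suppose that the true absolute errors satisfy Assumption 1 with an $L$-Lipschitz $\bar F$. Suppose also, as Xu and Xie do, that the residuals are within $\delta_T$ of these errors in root mean square. At most $T\delta_T^{2/3}$ residuals are then off by more than $\delta_T^{2/3}$. Their empirical distribution function is therefore within $D_T+(L+1)\delta_T^{2/3}$ of $\bar F$, where $D_T$ refers to the true errors.*

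### 3.2. Discussions on Assumptions

Independent observation noise can be absorbed into $W_t$. Assumption 1 therefore covers:

- stationary Gaussian AR(1) series, and independent sums of them;
- stochastic volatility driven by such series;
- hidden Markov models with two regimes;
- exchangeable sequences.

Persistence may be arbitrarily strong. The residuals themselves need be neither Markov nor reversible.

The next statement separates the roles of lags and reversibility. Its second part is the binary-search obstruction of Rakhlin et al. (2015), in stationary form.

**Proposition 1.** *(a) Under Assumption 1 with $d=0$, $\;\mathbb P(D_T>\delta+2/T)\le2Te^{-2T\delta^2}$.*

*(b) If reversibility is dropped, the supremum of $\mathbb ED_T$ over finite stationary chains is at least $1/4$ for every $T$, even with $d=0$.*

## 4. A Worst-Case Time-Series

We describe an idealized series. Section 6.3 reproduces its order relations with a finite stationary chain.

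Fix an integer $K\ge21$. Let $\Lambda$ be piecewise linear through
$$(0,0),\ (1,2),\ (5,4),\ (6,6),\ (K,K),$$
and extend it by $\Lambda(u+K)=\Lambda(u)+K$. Let $\mathcal G$ consist of the $K$ translates $\Lambda_j(u)=\Lambda(u-j)+j$ and their inverses.

Define $b(\gamma)\in\{1,\dots,K\}$ by $b(\Lambda_j)\equiv j+5$ and $b(\Lambda_j^{-1})\equiv j+2$ modulo $K$. Then $\gamma(b(\gamma))=b(\gamma)-1$ for every $\gamma\in\mathcal G$.

Draw $\gamma_1,\gamma_2,\dots$ independently and uniformly from $\mathcal G$. The variables $b_t=b(\gamma_t)$ are uniform on $\{1,\dots,K\}$. With $\Phi_t=\gamma_t\circ\dots\circ\gamma_1$, define the ideal residuals by
$$e_t=\Phi_{t-1}^{-1}(b_t)=\Phi_t^{-1}(b_t-1). \tag{2}$$

Informally, $\Phi_t$ is a moving scale. A residual reads $b_t$ just before its step and $b_t-1$ just after it, which biases comparisons with later residuals by about $1/K$. A threshold moves on this scale with no drift and variance of order $1/K$ per step. It thus stays in $[1,K]$ for about $K^3$ steps, and this produces the cube.

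Such examples must be large. If residuals take only $N$ values, Azuma's inequality gives $\mathbb P(D_T>\delta)\le2Ne^{-2T\delta^2}$. Theorem 3 limits distribution-free guarantees; it does not describe typical data.

## 5. Conclusion

For series driven by reversible chains, a window of residuals estimates its own average conditional distribution however slowly the series mixes. With lags, the exact tail exponent is $T\delta^3$. We have not determined the best constants, the optimal dependence on $d$, or whether the factor $T$ in Proposition 1(a) is needed. Predictors trained on the same series are covered only under the conditions of Remark 1.

# Appendix

## 6. Additional Derivations

### 6.1. Proof of Main Lemmas

**Proof of Lemma 1.**

*Duality.* By right-continuity, the supremum in $V_R$ may be restricted to rational points. Nearly optimal points $x_r(w)$ and signs $\varsigma_r(w)$ can therefore be chosen measurably. Set
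$$\sigma_w(a)=\sum_{r=1}^R\varsigma_r(w)\mathbf 1\{x_{r-1}(w)<a\le x_r(w)\}.$$
It suffices to bound
$$A=\int\pi(dw)\,v(w)\int\sigma_w(a)\,(Q_\ell\Delta)(w,da)$$
for every bounded $v>0$ with $\|v\|_2=1$.

Let $\nu_w$ be the empirical probability measure of $x_0(w),\dots,x_R(w)$. Define a scalar, a function and a measure at each state by
$$m=Q_\ell v,\qquad H=Q_\ell(v\sigma),\qquad\mu=Q_\ell(v\nu).$$
The measure $\mu$ has mass $m$. The function $h=H/m$ is bounded by one in absolute value and vanishes at infinity. With $\kappa=2(R+1)$,
$$|h(a)-h(a')|\le\kappa\,\mu([a,a'))/m\qquad(a<a'). \tag{3}$$
Let subscripts $0$ and $1$ denote evaluation at $W_0$ and $W_1$. Since $Q_\ell$ is reversible,
$$A=\mathbb E[H_1(G_1)-H_0(G_1)]\le\mathbb E\|H_1-H_0\|_\infty. \tag{4}$$

*An energy bound.* We have $PQ_\ell-Q_\ell=(P^\ell-I)/\ell$. Hence $|Pm-m|$, $\|PH-H\|_\infty$ and the total variation norm of $P\mu-\mu$ are all at most $\theta=(v+P^\ell v)/\ell$. Expand
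$$J:=\mathbb E\Big[m_1\!\int(h_0-h_1)^2d\mu_0\Big]=\mathbb E\Big[m_1\!\int h_0^2\,d\mu_0-2\!\int h_0H_1\,d\mu_0+m_1\!\int h_1^2\,d\mu_0\Big].$$
Condition the first two terms on $W_0$ and the third on $W_1$. By reversibility,
$$J=\int\Big[(Pm)\!\int h^2d\mu-2\!\int h\,(PH)\,d\mu+m\!\int h^2\,d(P\mu)\Big]d\pi.$$
The bracket vanishes if $P$ is replaced by the identity, and that replacement changes it by at most $4m\theta$. Thus $J\le8/\ell$. Similarly,
$$\mathbb E(m_0-m_1)^2=2\langle m,m-Pm\rangle\le4/\ell.$$

*From energy to supremum.* Put $k=h_0-h_1$ and $\rho=\mu_0/m_0+\mu_1/m_1$. By (3),
$$|k(a')|\ge|k(a)|-\kappa\rho([a,a'))\qquad(a'\ge a).$$
Since $k$ vanishes at infinity, $\rho([a,\infty))\ge|k(a)|/\kappa$. Consequently,
$$\int k^2d\rho\ge\int_0^{|k(a)|/\kappa}(|k(a)|-\kappa u)^2du=\frac{|k(a)|^3}{3\kappa}.$$
This remains true when $\rho$ has atoms, because the integrand is decreasing and $[a,a')$ omits $a'$. Exchangeability of $(W_0,W_1)$ now gives
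$$\mathbb E\big[m_0m_1\|k\|_\infty^3\big]\le6\kappa J\le192R/\ell.$$

Let $m_*=\min(m_0,m_1)$, so that $\|H_0-H_1\|_\infty\le m_*\|k\|_\infty+|m_0-m_1|$. By (4) and Hölder's inequality,
$$A\le(192R/\ell)^{1/3}\big(\mathbb Em_*^{1/2}\big)^{2/3}+2\ell^{-1/2}\le8(R/\ell)^{1/3}.\qquad\square$$

Lemma 2 needs two auxiliary bounds. The first is standard self-normalization (de la Peña et al., 2004; Bercu and Touati, 2008).

**Lemma 3.** *Let $M_1,\dots,M_N$ be terminal values of square-integrable martingales started at zero, each in its own filtration. Suppose that for each of them the quadratic variation plus the predictable quadratic variation is at most a common random variable $\Gamma^2$. Then*
$$\big\|\max_i|M_i|\big\|_{5/3}\le C\sqrt{\log2N}\,\|\Gamma\|_2.$$

*Proof.* The inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives $\mathbb Ee^{\lambda M_i-\lambda^2\Gamma^2/2}\le1$ for all real $\lambda$. We may assume $y=\|\Gamma\|_2>0$. Put $\Sigma^2=\Gamma^2+y^2$. Integrating over $\lambda\sim N(0,y^{-2})$ yields
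$$\mathbb E\big[(y/\Sigma)e^{M_i^2/(2\Sigma^2)}\big]\le1.$$
By Cauchy–Schwarz, $\mathbb Ee^{M_i^2/(4\Sigma^2)}\le2$. A union bound gives $\|\max_i|M_i|/\Sigma\|_{10}\le C\sqrt{\log2N}$. Now apply Hölder's inequality with $3/5=1/2+1/10$. $\square$

**Lemma 4.** *Let $\varphi(w,x)$ be bounded, measurable and continuous in $x\in[0,1]$, with $\varphi(w,0)=0$. For every stationary reversible chain and $L\ge1$,*
$$\Big\|\max_{m\le L}\sup_x\Big|\sum_{t=1}^m(\varphi-P\varphi)(W_t,x)\Big|\Big\|_{5/3}\le C\sqrt{L\log2L}\,\|V_1\varphi\|_2+8\|V_L\varphi\|_2.$$

*Proof.* Put $\chi=\varphi-P\varphi$ and $\eta(w)=V_L\chi(w)/L$. Set $x_0(w)=0$. Let $x_r(w)$ be the first point after $x_{r-1}(w)$ at which $\chi(w,\cdot)$ has changed by $2\eta(w)$. If there is none, or if $\eta(w)=0$, set $x_r(w)=1$.

There cannot be $L$ such changes. Hence $x_L(w)=1$, and $\chi(w,\cdot)$ oscillates by at most $4\eta(w)$ on each cell.

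Given $m$ and $x$, replace $x$ by the largest point $x_r(W_j)\le x$ with $1\le j\le m$. This changes the sum by at most $4\sum_{t\le L}\eta(W_t)$, whose $L^2$ norm is at most $8\|V_L\varphi\|_2$.

Now fix $m,j,r$, take $x=x_r(W_j)$, and suppress $x$ from the notation. Then
$$\begin{aligned}\sum_{t=1}^m\chi(W_t)={}&\sum_{t=j+1}^m[\varphi(W_t)-P\varphi(W_{t-1})]+\sum_{t=1}^{j-1}[\varphi(W_t)-P\varphi(W_{t+1})]\\&+\varphi(W_j)+P\varphi(W_j)-P\varphi(W_1)-P\varphi(W_m).\end{aligned}\tag{5}$$
The threshold is known at time $j$. The first sum is therefore a martingale running forward from $j$. By reversibility, the second is a martingale running backward from $j$.

With $\beta=V_1\varphi\ge\sup_x|\varphi|$, both martingales satisfy the hypothesis of Lemma 3 for
$$\Gamma^2=3\sum_{t=1}^L(\beta^2+P\beta^2)(W_t),\qquad\mathbb E\Gamma^2=6L\|\beta\|_2^2.$$
The four remaining terms total at most $4\Gamma$. There are at most $2L^2(L+1)$ martingales, so Lemma 3 finishes the proof. $\square$

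**Proof of Lemma 2.** Write $S_n(x)=\sum_{t=1}^n(\mathbf 1\{G_t\le x\}-F^{\rm out}(W_{t-1},x))$. The sequence $\|S_n\|_\infty$ is a submartingale. By Doob's inequality, it suffices to bound its $L^{5/3}$ norm.

Map the marks increasingly into $(1/2,1)$ and subtract independent uniform noise on $(0,\eta)$, with $\eta<1/2$. As $\eta\downarrow0$, the perturbed $S_n(x)$ converges to the unperturbed one for every $x$. By Fatou's lemma, we may assume that the marks are distinct and lie in $(0,1)$, and that $F^{\rm in}$ and $F^{\rm out}$ are continuous in $x$.

The function $S_n$ has unit jumps at the marks and is nonincreasing between them. So $\|S_n\|_\infty\le1+\max_j|S_n(G_j)|$. At $x=G_j$,
$$\begin{aligned}S_n(x)={}&\sum_{t>j}\big[\mathbf 1\{G_t\le x\}-F^{\rm out}(W_{t-1},x)\big]+\sum_{t<j}\big[\mathbf 1\{G_t\le x\}-F^{\rm in}(W_t,x)\big]\\&+\sum_{t<j}\Delta(W_t,x)+1-F^{\rm out}(W_0,x).\end{aligned}$$
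By the Markov property, the first two sums are forward and backward martingales in filtrations that contain $G_j$ from the start. By Lemma 3, their maxima over $j$ contribute at most $C\sqrt{n\log2n}$.

It remains to bound $\max_{m\le n}\sup_x|\sum_{t\le m}\Delta(W_t,x)|$. This increases with $n$, so assume that $n$ is a power of two. Telescoping gives
$$\Delta=Q_n\Delta+\frac12\sum_{\ell=1,2,4,\dots,n/2}(I-P^\ell)Q_\ell\Delta.$$
By Lemma 1, the first term contributes at most $8n^{2/3}$.

For the term indexed by $\ell$, split the times into $\ell$ residue classes. Each class is a stationary reversible chain with kernel $P^\ell$ and length $L=n/\ell$. Lemmas 4 and 1 bound the total contribution of these classes by
$$C\ell\Big[\sqrt{L\log2L}\;\ell^{-1/3}+(L/\ell)^{1/3}\Big]\le Cn^{2/3}L^{-1/6}\sqrt{\log2L}.$$
This is summable over $L=2,4,8,\dots$. $\square$

### 6.2. Proof of the Upper Bounds

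**Lemma 5.** *For a marked chain, an integer $\ell\ge1$ and $a\ge\sqrt\ell$, let*
$$N=\frac1\ell\sum_{t=0}^{n-1}\mathbf 1\{Z(\{t+1,\dots,t+\ell\})>a\}.$$
*For every $y\ge1$, with probability at least $1-2e^{-y}$,*
$$N\le C\Big[y+\frac n\ell\big(\ell^{2/3}/a\big)^{5/3}\Big].$$

*Proof.* Let $E=\{Z(\{1,\dots,\ell\})>a\}$ and $u(w)=\mathbb P(E\mid W_0=w)$.

*Changing the chain.* Let $\psi$ be positive, bounded and bounded away from zero. Reweight each transition from $w$ to $w'$, together with its mark, by $\psi(w')/P\psi(w)$. The result is again a marked chain, reversible for
$$d\tilde\pi=\frac{\psi\,P\psi}{\langle\psi,P\psi\rangle}\,d\pi.$$
Let $k(w)$ be the relative entropy of its transition from $w$ with respect to the original transition. By stationarity,
$$\bar k:=\int k\,d\tilde\pi=\int\log(\psi/P\psi)\,d\tilde\pi.$$

By Pinsker's inequality, the two versions of $F^{\rm out}(w,\cdot)$ differ by at most $\sqrt{k(w)/2}$. So on $E$, either the new chain's own $Z$ exceeds $a/2$, or $\sum_{t=0}^{\ell-1}\sqrt{k(W_t)/2}>a/2$. Put $q=C(\ell^{2/3}/a)^{5/3}$. Lemma 2 for the new chain and Markov's inequality give
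$$\tilde{\mathbb P}(E)\le q+2\ell^2\bar k/a^2\le q+2\ell\bar k.$$

Start both chains from $\tilde\pi$. Their $\ell$-step laws have relative entropy $\ell\bar k$, which bounds their squared Hellinger distance. Hence
$$\int u\,d\tilde\pi\le2\tilde{\mathbb P}(E)+2\ell\bar k\le2q+6\ell\bar k. \tag{6}$$

*An operator bound.* Let $\lambda=1/(6\ell)$. By Jensen's inequality and (6),
$$\frac{\int\psi^2e^{-\lambda u}d\pi}{\langle\psi,P\psi\rangle}=\int\frac{\psi}{P\psi}e^{-\lambda u}d\tilde\pi\ge\exp\Big(\bar k-\lambda\!\int u\,d\tilde\pi\Big)\ge e^{-2\lambda q}.$$
The operator $\mathcal A=e^{\lambda u/2}Pe^{\lambda u/2}$ on $L^2(\pi)$ is self-adjoint and preserves positivity. Its norm is thus the supremum of its Rayleigh quotients over the functions $\psi e^{-\lambda u/2}$. This shows $\|\mathcal A\|\le e^{2\lambda q}$.

For $N'=\ell^{-1}\sum_{t=0}^{n-1}u(W_t)$, it follows that
$$\mathbb Ee^{N'/6}=\langle e^{\lambda u/2},\mathcal A^{n-1}e^{\lambda u/2}\rangle\le\exp\big(1+qn/(3\ell)\big).$$

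*From probabilities to counts.* We have $\mathbb E[e^{\mathbf 1_E}\mid W_0]\le e^{2u(W_0)}$. Iterate this along each residue class modulo $\ell$, and average the classes by Jensen's inequality. This gives $\mathbb Ee^{N-2N'}\le1$. Markov's inequality, applied to the two exponential bounds, proves the lemma. $\square$

**Proof of Theorem 1.** Consider first a marked chain, and let $1\le y\le n$. Choose $L=2^J$ with $n/(2y)<L\le n/y$. For $0\le i\le J$, put
$$\ell_i=L2^{-i},\qquad a_i=L^{2/3}2^{-i/12}\ge\ell_i^{2/3}.$$
Call an interval $B$ of length $\ell_i$ *bad* if $Z(B)>a_i$. Intervals of length one are never bad.

Cover $\{1,\dots,n\}$ by at most $3n/L$ blocks from a grid of spacing $L$. Bisect bad blocks repeatedly until none remains. Since $Z$ is monotone and subadditive, $Z(\{1,\dots,n\})$ is at most the sum of the thresholds $a_i$ of the final blocks.

Average this bound over the $L$ offsets of the grid. Each interval of length $\ell_i$ belongs to the refined grid for a fraction $1/\ell_i$ of the offsets. Therefore
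$$Z(\{1,\dots,n\})\le\frac{3n}La_0+2\sum_{i<J}a_{i+1}N_i,$$
where $N_i$ is the count in Lemma 5 for $(\ell_i,a_i)$, taken over $3n$ consecutive starting times.

Apply Lemma 5 with $y+i$ in place of $y$. With probability at least $1-4e^{-y}$, every $i$ satisfies $N_i\le C(y+i+y2^{i/36})$. On that event,
$$Z(\{1,\dots,n\})\le CyL^{2/3}\le Cn^{2/3}y^{1/3}.$$
For $y>n$ this bound is trivial. In the Orlicz norm $\|X\|_*=\inf\{a:\mathbb Ee^{|X/a|^3}\le2\}$, we have shown
$$\|Z(\{1,\dots,n\})\|_*\le Cn^{2/3}. \tag{7}$$

Now take Assumption 1 with $d\ge1$. Along each residue class modulo $d$, the pairs $(W_t,\hat\epsilon_t)$ form a marked chain with kernel $P^d$. The class sizes satisfy $\sum_rn_r^{2/3}\le d^{1/3}T^{2/3}$. Put
$$F^\circ(x)=\frac1T\sum_{t=1}^T\mathbb P(\hat\epsilon_t\le x\mid W_{t-d}).$$
By (7), $\sup_x|\hat F-F^\circ|$ has Orlicz norm at most $C(d/T)^{1/3}$.

Finally, given the chain, draw $W_t'\sim P(W_{t-1},\cdot)$ independently. The same bound applies to the marks $g(W_{t-d},\dots,W_{t-1},W'_t)$, with the same $F^\circ$. Their empirical distribution function has conditional mean $\bar F$ given the chain. By Jensen's inequality, $\sup_x|\bar F-F^\circ|$ obeys the bound as well.

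Hence $\|D_T\|_*\le C(d/T)^{1/3}$, and Markov's inequality gives the theorem. $\square$

**Proof of Theorem 2.** By (1), we must bound $\mathbb P(\hat\epsilon_0<\hat\epsilon_j)-1/2$ on average over $s\le j<s+T$. If $d=0$, each pair is exchangeable, so each term is at most zero. The case $d>T$ is trivial.

Otherwise, take $F^{\rm in}$, $F^{\rm out}$, $\Delta$ and $Q_\ell$ from the marked chain with kernel $P^d$. For $j\ge d$, the Markov property and reversibility give
$$\mathbb P(\hat\epsilon_0<\hat\epsilon_j)=\int\pi(dw)\int(P^{j-d}F^{\rm in})(w,x-)\,F^{\rm out}(w,dx).$$
If $F^{\rm in}$ is replaced by $F^{\rm out}$, this becomes the probability of a strict inequality within an exchangeable pair. That probability is at most $1/2$.

The values of $j-d\ge0$ form at most $d$ progressions $\{r+di:0\le i<n_r\}$. By Lemma 1, the replacement changes the sum over one progression by at most
$$n_r\int\sup_x|P^rQ_{n_r}\Delta|\,d\pi\le8n_r^{2/3}.$$
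The indices $j<d$ contribute at most $d/2$. Thus
$$U_{T,s}\le8(d/T)^{1/3}+d/(2T)\le9(d/T)^{1/3}.$$
Without ties, applying this to $-g$ bounds $-U_{T,s}$. $\square$

### 6.3. Proof of the Lower Bounds

The next lemma uses a standard Ramsey argument; see Alon et al. (2019) for a related use with thresholds.

**Lemma 6.** *For every $m$ and $\eta>0$, there is a finitely supported law on strictly increasing $m$-tuples of positive integers under which any two subtuples of equal length have laws within $\eta$ in total variation.*

*Proof.* Consider laws on increasing tuples $y$ from $\{1,\dots,N\}$. Sum the distances over all pairs $I,J$ of index sets of equal size. This sum is the maximum of
$$\mathbb E\sum_{I,J}[\phi_{IJ}(y_I)-\phi_{IJ}(y_J)]$$
over $[0,1]$-valued functions $\phi_{IJ}$. By the minimax theorem, it suffices to find, for each such family, one tuple for which the inner sum is at most $\eta$.

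Color each subset of size at most $m$ by the values of the applicable functions, rounded down to multiples of $\eta4^{-m}$. The number of colors does not depend on $N$. For large $N$, Ramsey's theorem gives an $m$-set on whose subsets the color depends only on size. This is the required tuple. $\square$

**Proof of Theorem 3.** We analyze the ideal series (2) and then realize it.

*Step 1: a threshold that stays in range.* Let $\gamma$ be uniform on $\mathcal G$. For every real $u$,
$$|\gamma(u)-u|\le1,\qquad\mathbb P(\gamma(u)\ne u)\le6/K,\qquad\mathbb E\gamma(u)=u.$$
For the last identity, note that $\Lambda(u)-u$ and $\Lambda^{-1}(u)-u$ are linear between consecutive integers and integrate to zero over a period. The $K$ integer translates of each therefore sum to zero.

Put $u_t=\Phi_t(e_{T+1})$. Then $u_T=b_{T+1}$ and $u_{t-1}=\gamma_t^{-1}(u_t)$. So $u_t$ depends only on $\gamma_{t+1},\dots,\gamma_{T+1}$. In reverse time it is a martingale with steps at most one and conditional variances at most $6/K$.

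Let $\Omega$ be the event that $1<u_t<K$ for all $1\le t\le T$. Define
$$\phi(u)=(1-z^2)_+^2,\qquad z=\frac{2u-K-1}{K-1}.$$
One step changes $z$ by at most $0.1$. There are two cases.

- If $|z|\ge0.7$, then $\phi$ is convex within one step of $u$. Hence $\mathbb E\phi(\gamma(u))\ge\phi(u)$.
- If $|z|<0.7$, then $\phi(u)\ge1/4$. Since $\phi''\ge-16/(K-1)^2$, we get $\mathbb E\phi(\gamma(u))\ge(1-220/K^3)\phi(u)$.

The function $\phi$ is at most one, vanishes outside $(1,K)$, and satisfies $\mathbb E\phi(u_T)\ge1/4$. Iterating with the walk killed on leaving $(1,K)$ gives
$$\mathbb P(\Omega)\ge\tfrac14e^{-250T/K^3}. \tag{8}$$

*Step 2: the deviation.* Let $\Theta$ be the distribution function of $b_1$. By (2), $e_t\le e_{T+1}$ exactly when $b_t\le u_t+1$. The conditional distribution function of $e_t$ given the past, evaluated at $e_{T+1}$, is $\Theta(u_{t-1})$. Therefore
$$\begin{aligned}T(\hat F-\bar F)(e_{T+1})={}&\sum_{t=1}^T[\mathbf 1\{b_t\le u_t+1\}-\Theta(u_t+1)]\\&+\sum_{t=1}^T[\Theta(u_t+1)-\Theta(u_t)]+\Theta(u_T)-\Theta(u_0).\end{aligned}$$
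On $\Omega$, the second sum equals $T/K$. The first sum is a martingale in reverse time. By the Azuma–Hoeffding inequality, it falls below $-T/(4K)$ with probability at most $e^{-T/(8K^2)}$. For $K\ge2100$ and $T\ge K^3$, we obtain
$$\mathbb P\Big((\hat F-\bar F)(e_{T+1})\ge\frac1{2K}\Big)\ge\frac18e^{-250T/K^3}.$$
Taking $K=\lfloor1/(3\delta)\rfloor$ proves (a) for the ideal series.

*Step 3: the undercoverage.* The family $\mathcal G$ is invariant under conjugation by $u\mapsto K+1-u$. Thus $u_t$ and $b_t$ are independent and each is symmetric about $(K+1)/2$. It follows that
$$\mathbb P(e_t<e_{T+1})=\mathbb P(b_t-u_t<1)=\tfrac12+\tfrac12\mathbb P(|b_t-u_t|<1)\ge\tfrac12+\frac{\mathbb P(\Omega)}{2K}.$$
Take $K=\lceil7T^{1/3}\rceil$. By (1) and (8), the ideal series has $U_{T,1}\ge0.008\,T^{-1/3}$.

*Step 4: a finite reversible realization.* Let $A$ be the finite set of images of $\{1,\dots,K\}$ under compositions of at most $T$ members of $\mathcal G$. Lemma 6 provides a law $\varpi$ on strictly increasing maps $y:A\to\mathbb N$.

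For $\gamma\in\mathcal G$, call a pair $(y,y')$ *matched* if $y'\circ\gamma=y$ on $A\cap\gamma^{-1}A$. By Lemma 6, some coupling $\varpi_\gamma$ of two copies of $\varpi$ is matched with probability at least $1-\eta$. Choose $\varpi_{\gamma^{-1}}$ to be its transpose. Then mix each coupling with $\varpi\otimes\varpi$, giving the product weight $\eta$.

Index $\mathcal G$ by the nonzero residues modulo $2K+1$, so that inverse maps have opposite indices. A state is a pair $(y,i)$, with $y$ in the support of $\varpi$ and $i$ a residue. A transition does the following:

1. Draw $\gamma$ uniformly from $\mathcal G$.
2. Draw $y'$ from $\varpi_\gamma(\cdot\mid y)$.
3. Add the index of $\gamma$ to $i$.

This chain is finite, irreducible and aperiodic. It is reversible for the product of $\varpi$ and the uniform law.

Two consecutive states determine $\gamma_t$, so $\hat\epsilon_t=y_{t-1}(b_t)$ has the form $g(W_{t-1},W_t)$. It is the residual for $X_t=(W_{t-1},W_t)$, $Y_t=0$ and $\hat f=g$. Given the past, it is uniform on $y_{t-1}(1),\dots,y_{t-1}(K)$.

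The maps $\gamma_t$ are independent and uniform, as in the ideal series. With probability at least $1-2T\eta$, the first $T$ transitions are matched. In that case,
$$y_{t-1}(b)=y_0\big(\Phi_{t-1}^{-1}(b)\big)\qquad(1\le b\le K,\ 1\le t\le T+1).$$
Since $y_0$ is strictly increasing, every comparison used in Steps 2 and 3 agrees with the ideal series. Taking $\eta$ small enough proves both parts. $\square$

### 6.4. Proof of Proposition 1

(a) A positive supremum of $\hat F-\bar F$ is attained at some $x=\hat\epsilon_j$. A positive supremum of $\bar F-\hat F$ is a left limit at such a point. Accordingly, take $\varphi(w)=\mathbf 1\{g(w)\le x\}$ or $\mathbf 1\{g(w)<x\}$, with $x=g(W_j)$.

Then $T(\hat F-\bar F)$ equals the two martingale sums in (5), with $m=T$, plus
$$\varphi(W_j)+P\varphi(W_j)-P\varphi(W_0)-P\varphi(W_1).$$
This remainder has absolute value at most $2$. Given $W_j$, the two sums are independent. They concatenate to one martingale with $T-1$ increments, each of conditional range at most one. The Azuma–Hoeffding inequality and a union bound over the $2T$ one-sided events give the claim.

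(b) Let the state be a binary string of length less than $L$. Each step appends a fair bit, except that strings of length $L-1$ return to the empty string. Let $g$ be the left endpoint of the dyadic interval encoded by the string.

In stationarity, the window contains no reset with probability $1-T/L$. On this event take $x=\hat\epsilon_T$, so that $\hat F(x)=1$. The $t$-th conditional probability in $\bar F(x)$ is $1/2$ if the appended bit was zero, and $1$ otherwise. Hence $\mathbb ED_T\ge(1-T/L)/4$. Let $L\to\infty$. $\square$
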